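# SHARP TRACKING BOUNDS AND AN OPTIMAL METHOD FOR TIME-DEPENDENT SYSTEMS OF SPLIT EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of split equilibrium and fixed point problems in Hilbert spaces whose data change during the iteration. The solution sets are uniformly bounded, move with modulus of continuity $\omega$, and satisfy an error bound with modulus $\varphi$. We assume a dyadic condition on $\omega$ that holds for all Hölder exponents above $1/2$. We find the worst-case order of the error with which the viscosity iteration follows the sweeping process of the solution sets. This error tends to zero for all such problems if and only if $\omega(h)\varphi(\omega(h))=o(h)$. Otherwise the iteration fails already for two moving convex sets in $\mathbb R^3$. We then construct a method that uses no additional resolvent evaluations and converges for every $\varphi$. In infinite dimensions its error has the optimal order among deterministic methods that evaluate the resolvents, with parameter one, a bounded number of times per step.

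## 1. Introduction and preliminaries

Let $H_1,H_2$ be real Hilbert spaces, and let $C\subset H_1$ and $K\subset H_2$ be nonempty, closed and convex. A mapping $T:C\to C$ is *pseudocontractive* when $I-T$ is monotone. Its fixed point set is written $\operatorname{Fix}(T)$. By a *bifunction* we mean a function $g:K\times K\to\mathbb R$ such that, for all $x,y,z\in K$,

(A1) $g(x,x)=0$;

(A2) $g(x,y)+g(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}g(tz+(1-t)x,y)\le g(x,y)$;

(A4) $g(x,\cdot)$ is convex and lower semicontinuous.

Its equilibrium points form the set $EP(g)=\{p\in K:g(p,y)\ge0\ \forall y\in K\}$. For $r>0$, the *resolvent* $J^g_rx$ is the point $z\in K$ satisfying
$$g(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0\quad\forall y\in K.$$
For a continuous pseudocontraction $T$, we write $J_r^T$ for the resolvent of the bifunction $\langle z-Tz,y-z\rangle$ on $C$.

Given continuous pseudocontractions $T_1,\dots,T_N$, bifunctions $g_1,\dots,g_M$ and a bounded linear operator $A:H_1\to H_2$, the split system asks for a point of
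$$\Omega=\Big\{p\in\bigcap_{i=1}^N\operatorname{Fix}(T_i):\ Ap\in\bigcap_{k=1}^MEP(g_k)\Big\}.\tag{1.1}$$

Split equilibrium problems were studied by He [8]. To select a particular solution, one may use the viscosity method of Moudafi [10], the hybrid steepest descent method of Yamada [18], or their combination by Tian [15]. Ugwunnadi and Ali [16] applied this approach to (1.1). With their scalar factors absorbed into $f$ and $G$, their iteration has the form
$$x_{n+1}=\alpha_nf(x_n)+\delta_nx_n+\big((1-\delta_n)I-\alpha_nG\big)S_nx_n,\tag{1.2}$$
where $S_n$ is built from the resolvents. Here $I-G$ is $(1-\tau)$-Lipschitz and $f$ is $\gamma$-Lipschitz, with $0\le\gamma<\tau\le1$. We put
$$F=G-f,\qquad \nu=\tau-\gamma.$$
Then $I-F$ is $(1-\nu)$-Lipschitz, so $F$ is $\nu$-strongly monotone. The limit in [16] solves the variational inequality for $F$ on $\Omega$.

Condition (2.6) of [16] requires the difference between consecutive mappings to tend to zero. For a finite family used cyclically, this forces all the mappings to coincide. Slow variation becomes meaningful when the problem itself drifts, so that no point solves all of its instances. What does (1.2) compute then, how accurately, and can any method do better?

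For time-dependent averaged mappings, [6] gives residual bounds, and also bounds on the distance to the solution set under linear regularity. Such bounds do not say which of the many solutions is followed. For smooth linear contracting evolutions, the adiabatic theorems of [1] identify the limiting motion as parallel transport. Its counterpart for convex sets is Moreau's sweeping process [9],
$$-u'(t)\in N_{\Omega(t)}(u(t))+F(u(t)),\tag{1.3}$$
where $N$ denotes the normal cone. Moreau assumed motion of bounded variation. Merely continuous motion is treated in [4, 7, 13] under interior-type conditions, which solution sets seldom satisfy. For fixed data, rates under Hölder error bounds appear in [3], and sharp thresholds for vanishing resolvent parameters appear in [14].

We now describe our setting. All the data $C,K,T_i,g_k,A$ depend on $t\ge0$, and $\Omega(t)$ is defined by (1.1). No continuity of the data in $t$ is required. The residual is
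$$R(t,x)=\sum_{i=1}^N\|x-J_1^{T_i(t)}x\|+\sum_{k=1}^M\|A(t)x-J_1^{g_k(t)}A(t)x\|.$$
Fix $\beta\in[0,1)$, $r>0$ and $\lambda>0$ with $\lambda\|A(t)\|^2\le1$ for all $t$. A *sweep at time $t$* is the mapping $Sx=z_N$ given by
$$\begin{cases}y_0=A(t)x,\qquad y_k=J^{g_k(t)}_{s_k}y_{k-1}\quad(1\le k\le M),\\ z_0=P_{C(t)}\big(x+\lambda A(t)^*(y_M-y_0)\big),\\ z_i=\beta z_{i-1}+(1-\beta)J^{T_i(t)}_{r_i}z_{i-1}\quad(1\le i\le N),\end{cases}\tag{1.4}$$
with any parameters $s_k,r_i\ge r$. In (1.2) we take $\alpha_n>0$, $\sum\alpha_n=\infty$ and $0\le\delta_n\le\bar\delta<1$, and $S_n$ is a sweep at time
$$t_n=\alpha_0+\dots+\alpha_{n-1}.$$
For fixed data and $N=1$, this is the scheme of [16]. For $N>1$ we use all $N$ mappings in each step, because the data change between steps.

A *modulus* is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(h)\ge h$. It is increasing and subadditive, and $\omega(ch)\le\max(1,c)\,\omega(h)$. Given moduli $\omega,\varphi$, our hypotheses are as follows.

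(H1) The sets $\Omega(t)$ are nonempty, lie in the ball of radius $L$ about $0$, and satisfy $d_H(\Omega(s),\Omega(t))\le L\omega(|t-s|)$, where $d_H$ is the Hausdorff distance.

(H2) $\operatorname{dist}(x,\Omega(t))\le L\varphi(R(t,x))$ for all $x\in H_1$ and $t\ge0$.

(Z) $\sum_{j\ge0}2^{j/2}\omega(2^{-j}h)\le Z\omega(h)$ for all $h>0$.

The *Hölder case* is $\omega(h)=h+h^a$ and $\varphi(s)=s+s^\theta$, with $a,\theta\in(0,1]$. There (Z) holds exactly when $a>1/2$. In general, (Z) implies
$$\lim_{h\downarrow0}\frac{\omega(h)}{\sqrt h}=0,\qquad \frac{\omega(h)}{\sqrt h}\le\sqrt2Z\,\frac{\omega(h')}{\sqrt{h'}}\quad(h\le h').\tag{1.5}$$

Solutions of (1.3) need not be differentiable. We call a continuous curve with $u(t)\in\Omega(t)$ a *solution* if $\xi(t)=-u(t)-\int_0^tF(u)$ satisfies
$$\|u(t)-u(s)\|^2+\sup_{y\in\Omega(s)}\langle\xi(t)-\xi(s),y-u(s)\rangle=o(t-s)\tag{1.6}$$
as $t-s\downarrow0$, uniformly on bounded time intervals. If $\Omega$ and $u$ are locally Lipschitz and (1.3) holds almost everywhere, then the left side of (1.6) is $O((t-s)^2)$. Thus classical solutions are included.

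Put $\Lambda(h)=\varphi(\omega(h))/\omega(h)$. This function is continuous, nonincreasing and at least $1$. Define $h_\alpha$ and $\ell_\alpha$ by
$$h_\alpha=\alpha\Lambda(h_\alpha),\qquad \varphi\Big(\omega(\ell_\alpha)\sqrt{\alpha/\ell_\alpha}\Big)=\omega(\ell_\alpha).\tag{1.7}$$
The function $\varphi(\omega(\ell)\sqrt{\alpha/\ell})/\omega(\ell)$ decreases strictly to $0$ as $\ell\to\infty$. Hence both numbers are well defined, are at least $\alpha$, and tend to $0$ with $\alpha$. Set
$$E(\alpha)=\sup_{0<h\le h_\alpha}\Big(\frac{\omega(h)\varphi(\omega(h))}h\Big)^{1/2},\qquad E_*(\alpha)=\frac{\omega(\ell_\alpha)}{\sqrt{\ell_\alpha}}.$$

Under (H1), (H2) and (Z), we prove the following for small $\alpha$.

1. With steps at most $\alpha$, iteration (1.2) follows (1.3) with error $O(E(\alpha))$. An error of order $\min(1,E(\alpha))$ occurs in $\mathbb R^3$ (Theorems 2.3 and 2.4).
2. With vanishing steps, the error tends to zero for every problem if and only if $\omega(h)\varphi(\omega(h))=o(h)$. In the Hölder case this reads $a(1+\theta)>1$ (Theorem 2.5).
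3. A new method with one sweep per step has error $O(E_*(\alpha))$, which tends to zero for every $\varphi$ (Theorem 2.6).
4. In infinite dimensions, no deterministic method with boundedly many evaluations of the resolvents $J_1$ per step has a smaller worst-case order (Theorem 2.8).

The dyadic decomposition in the new method is related to the use of Haar wavelets for dynamic regret in [21]. The last lower bound uses the resisting oracle technique of [11], with a shift operator of the kind used in [12].

We need three known results.

**Lemma 1.1** ([2, 5, 20]). *The resolvents $J^g_r$ and $J^T_r$ are everywhere defined, single-valued and firmly nonexpansive. Their fixed point sets are the closed convex sets $EP(g)$ and $\operatorname{Fix}(T)$.*

**Lemma 1.2** ([16, Lemmas 1.4 and 2.1]). *For either kind of resolvent, $\|J_rx-J_sx\|\le\frac{|s-r|}s\|x-J_sx\|$.*

**Lemma 1.3** ([17]). *Suppose $0\le a_{n+1}\le(1-b_n)a_n+o(b_n)$, where $b_n\in(0,1)$ and $\sum b_n=\infty$. Then $a_n\to0$.*

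## 2. Main results

In the upper bounds, the constants in $\lesssim$ and $O(\cdot)$ depend only on $L,Z,N,M,\lambda,r,\beta,\bar\delta,f,G$. The phrase "for small $\alpha$" allows a threshold that also depends on $\omega$ and $\varphi$.

**Lemma 2.1.** *Assume* (H1) *and* (H2)*. Every sweep $S$ at time $t$ is nonexpansive. Moreover, there is a function $\rho\ge0$ such that, for $x\in H_1$ and $p\in\Omega(t)$,*
$$\|Sx-p\|^2\le\|x-p\|^2-\rho(x)^2,\tag{2.1}$$
$$\|x-Sx\|\lesssim\rho(x),\qquad\operatorname{dist}(x,\Omega(t))\lesssim\varphi(\rho(x)).\tag{2.2}$$

*Proof.* Use the notation of (1.4), and put $x'=x+\lambda A^*(y_M-y_0)$. Mark with a tilde the quantities belonging to a second point $\tilde x$. Expanding the square and using $\lambda\|A\|^2\le1$ gives
$$\|x'-\tilde x'\|^2\le\|x-\tilde x\|^2+\lambda\big(\|y_M-\tilde y_M\|^2-\|y_0-\tilde y_0\|^2\big).$$
The mappings $y_{k-1}\mapsto y_k$, $x'\mapsto z_0$ and $z_{i-1}\mapsto z_i$ are firmly nonexpansive. Hence $S$ is nonexpansive. Taking $\tilde x=p$ gives (2.1) with
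$$\rho(x)^2=\lambda\sum_k\|y_k-y_{k-1}\|^2+\|z_0-x'\|^2+\sum_i\|z_i-z_{i-1}\|^2.$$

Every $y_k$ is within $O(\rho(x))$ of $Ax$, and every $z_i$ is within $O(\rho(x))$ of $x$. By nonexpansiveness, $\|Ax-J^{g_k}_{s_k}Ax\|$ and $\|x-J^{T_i}_{r_i}x\|$ are $O(\rho(x))$. Lemma 1.2 gives $R(t,x)\lesssim\rho(x)$, and (2.2) follows from (H2). $\square$

The next lemma supplies the curve to be followed and the estimates we need for it. Its proof applies a dyadic argument, in the spirit of Young's integral [19], to Moreau's catching-up scheme [9].

**Lemma 2.2.** *Assume* (H1) *and* (Z)*. Each point of $\Omega(0)$ is the initial value of exactly one solution $u$ of* (1.3)*. For $s\ge0$, $h>0$ and $y\in H_1$,*
$$\|u(s+h)-u(s)\|+\|\xi(s+h)-\xi(s)\|\lesssim\omega(h),\tag{2.3}$$
$$\langle\xi(s+h)-\xi(s),y-u(s)\rangle\lesssim\omega(h)\big(\omega(h)+\operatorname{dist}(y,\Omega(s))\big).\tag{2.4}$$
*Any two solutions satisfy $\|u(t)-\tilde u(t)\|\le e^{-\nu t}\|u(0)-\tilde u(0)\|$.*

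*Proof.* For a small dyadic $\varepsilon$, define $u_{k+1}=P_{\Omega((k+1)\varepsilon)}(u_k-\varepsilon Fu_k)$. Put
$$q_k=\varepsilon\sum_{j<k}Fu_j,\qquad w_k=u_k+q_k,\qquad\Gamma_k=\Omega(k\varepsilon)+q_k.$$
Then $w_{k+1}=P_{\Gamma_{k+1}}w_k$. Since $\|Fu_j\|\lesssim1$, we have $d_H(\Gamma_j,\Gamma_k)\lesssim\omega(|k-j|\varepsilon)$. For $j\le k$, define $e(j,k)\ge0$ by
$$e(j,k)^2=\sup_{p\in\Gamma_j}\big(\|w_k-p\|^2-\|w_j-p\|^2\big)\ge\|w_k-w_j\|^2.$$
The expression in parentheses is affine in $p$, with gradient of norm $2\|w_k-w_j\|$. Replace $p$ by its projection onto a later set. For one step this gives
$$e(j,j+1)^2\le-\|w_{j+1}-w_j\|^2+2\|w_{j+1}-w_j\|\,d_H(\Gamma_j,\Gamma_{j+1})\lesssim\omega(\varepsilon)^2.$$
For $j\le l\le k$ it gives
$$e(j,k)^2\le e(j,l)^2+e(l,k)^2+2e(l,k)\,d_H(\Gamma_j,\Gamma_l).$$

Thus $e_i=\sup_{k-j\le2^i}e(j,k)$ satisfies $e_{i+1}\le\sqrt2e_i+O(\omega(2^i\varepsilon))$. By (Z), $e_i\lesssim\omega(2^i\varepsilon)$. With $\xi_k=-w_k$, this means
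$$\|\xi_k-\xi_j\|^2+2\langle\xi_k-\xi_j,y-u_j\rangle\lesssim\omega((k-j)\varepsilon)^2\quad\forall y\in\Omega(j\varepsilon).$$
So the discrete curve satisfies (2.3) and (2.4) at its grid points.

Now compare it with the curve $\tilde u$ of any finer dyadic mesh, at the common times $k\varepsilon$. Over one interval of length $\varepsilon$, both curves satisfy $\Delta u=-\Delta\xi-\varepsilon Fu+O(\varepsilon\omega(\varepsilon))$. Apply (2.4) to each curve, with $y$ equal to the value of the other. Their difference $v_k$ then satisfies
$$\|v_{k+1}\|^2\le(1-2\nu\varepsilon)\|v_k\|^2+O(\omega(\varepsilon)^2).\tag{2.5}$$
Hence $\sup_k\|v_k\|^2\lesssim\omega(\varepsilon)^2/\varepsilon\to0$.

The curves therefore converge at dyadic times. The limit extends to a continuous selection of $\Omega$ satisfying (2.3) and (2.4), and by (1.5) it is a solution. For two solutions, (1.6) gives (2.5) with error $o(\varepsilon)$. Letting $\varepsilon\to0$ proves the last assertion, and with it uniqueness. $\square$

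**Theorem 2.3.** *Assume* (H1), (H2) *and* (Z)*, and let $u$ solve* (1.3)*. If $\alpha$ is small and $\alpha_n\le\alpha$ for all $n$, then iteration* (1.2) *satisfies*
$$\|x_n-u(t_n)\|\le e^{-\nu t_n}\|x_0-u(0)\|+O(E(\alpha)).$$

*Proof.* Write $E=E(\alpha)$, which we may assume finite, and $v_k=x_k-u(t_k)$. The mapping $x_k\mapsto x_{k+1}$ is $(1-\nu\alpha_k)$-Lipschitz. It therefore suffices to show that an orbit with $v_{n_0}=0$ satisfies
$$V:=\max\{\|v_n\|:n\ge n_0,\ t_n\le t_{n_0}+2\}\lesssim E.\tag{2.6}$$
Indeed, on consecutive time windows of length between $1$ and $2$ we compare the given orbit with such an orbit, and then sum a geometric series.

*Step 1: an energy inequality.* Let $\rho_k$ be the value at $x_k$ of the function given by Lemma 2.1 for $S_k$. Put
$$d_k=(1-\delta_k)(x_k-S_kx_k),\qquad\Delta_k=\xi(t_{k+1})-\xi(t_k).$$
By Lemma 2.1 and convexity,
$$\|v_k-d_k\|^2\le\|v_k\|^2-(1-\bar\delta)\rho_k^2,\qquad\|d_k\|\lesssim\rho_k\le V.$$
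We also have
$$x_{k+1}=x_k-d_k-\alpha_kFx_k+O(\alpha_k\rho_k).\tag{2.7}$$
Thus $v_{k+1}=v_k-d_k+b_k$, where
$$b_k=\Delta_k-\alpha_k\big(Fx_k-Fu(t_k)\big)+O\big(\alpha_k\rho_k+\alpha_k\omega(\alpha_k)\big).$$
In particular, $\|b_k\|\lesssim(1+V)\omega(\alpha_k)$.

Expand the square, use the monotonicity of $F$, and absorb the terms linear in $\rho_k$. With $c=(1-\bar\delta)/2$, we obtain
$$\|v_{k+1}\|^2\le\|v_k\|^2-c\rho_k^2+2\langle v_k,\Delta_k\rangle+O\big((1+V)^2\omega(\alpha_k)^2\big).$$
Let $\eta=\sup_{h\le\alpha}\omega(h)^2/h$. Then $\eta\le E^2$, and $\eta\to0$ as $\alpha\to0$. For $n$ as in (2.6), summing over $n_0\le k<n$ gives
$$\|v_n\|^2+c\sum_k\rho_k^2\le2\sum_k\langle v_k,\Delta_k\rangle+O(E^2+\eta V^2).\tag{2.8}$$

*Step 2: a partition of time.* Let $\mu$ be the measure with density $1/\alpha_k$ on $[t_k,t_{k+1})$. Starting from the left, cut $[t_{n_0},t_n]$ into intervals $I$ with $\mu(I)=\Lambda(|I|)$. The last interval is only required to satisfy $\mu(I)\le\Lambda(|I|)$. This is possible by continuity, and there are finitely many intervals because $\Lambda\ge1$. Since $|I|/\alpha\le\mu(I)\le\Lambda(|I|)$, every interval has $|I|\le h_\alpha$.

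Let $\mathcal N(I)$ be the set of $k$ for which $(t_k,t_{k+1})$ meets $I$. Then
$$\mu(I)\le\#\mathcal N(I)\le\mu(I)+2\le3\Lambda(|I|).\tag{2.9}$$
Each $k$ belongs to at most two of these sets.

*Step 3: the contribution of one interval.* Let $I=[s,s+h]$ and $\mathcal N(I)=\{j,\dots,l\}$. Put $\sigma_j=s$, $\sigma_k=t_k$ for $j<k\le l$, and $\sigma_{l+1}=s+h$. Define
$$\Delta_k^I=\xi(\sigma_{k+1})-\xi(\sigma_k),\qquad B_I=\sum_{k=j}^l\langle v_k,\Delta^I_k\rangle,\qquad\rho_I=\sum_{k=j}^l\rho_k.$$
Then $\sum_k\langle v_k,\Delta_k\rangle=\sum_IB_I$. By (2.7),
$$W_I:=\sum_{k=j}^{l-1}\|x_{k+1}-x_k\|\lesssim\rho_I+(1+V)(h+\alpha_j).$$
Split
$$v_k=(x_k-x_j)+\big(x_j-u(s)\big)+\big(u(s)-u(\sigma_k)\big)+\big(u(\sigma_k)-u(t_k)\big).$$
We bound the four contributions to $B_I$ from above.

- The first is $O(\omega(h)W_I)$, by summation by parts and (2.3).
- The second is at most $O\big(\omega(h)^2+\omega(h)\operatorname{dist}(x_j,\Omega(s))\big)$, by (2.4).
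- For the third, write $u(s)-u(\sigma_k)=\xi(\sigma_k)-\xi(s)+\int_s^{\sigma_k}F(u)$. We have $\sum_k\langle\xi(\sigma_k)-\xi(s),\Delta_k^I\rangle\le\frac12\|\xi(s+h)-\xi(s)\|^2$. The integral contributes $O(h\omega(h))$, by summation by parts. The total is at most $O(\omega(h)^2)$.
- The fourth term vanishes unless $k=j$, so it contributes $O(\omega(h)\omega(\alpha_j))$.

Suppose that $I$ is not the last interval. Choose $k\in\mathcal N(I)$ with $\rho_k$ minimal. By (2.9), $\Lambda(h)\rho_k\le\rho_I$. Concavity gives
$$\varphi(\rho_k)\le\varphi(\omega(h))\Big(1+\frac{\rho_k}{\omega(h)}\Big)\le\varphi(\omega(h))+\rho_I.$$
Therefore, by (2.2) and (H1),
$$\operatorname{dist}(x_j,\Omega(s))\lesssim W_I+\varphi(\omega(h))+\rho_I+\omega(\alpha_j).$$
Consequently,
$$B_I\lesssim\omega(h)\big[\rho_I+\varphi(\omega(h))+\omega(\alpha_j)+V(h+\alpha_j)\big].\tag{2.10}$$
For the last interval we use $\operatorname{dist}(x_j,\Omega(s))\lesssim V+\omega(\alpha_j)$ instead. This gives (2.10) with the extra term $V\omega(h)$.

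*Step 4: summation.* By (2.9), for every $\varepsilon>0$,
$$\omega(h)\rho_I\le\varepsilon\sum_{k\in\mathcal N(I)}\rho_k^2+\varepsilon^{-1}\omega(h)\varphi(\omega(h)).$$
For a small constant $\varepsilon$, the first terms are absorbed by the left side of (2.8). Moreover,
$$\omega(h)^2\le\omega(h)\varphi(\omega(h))\le E^2h,\qquad\omega(\alpha_j)^2\le E^2\alpha_j.$$
The sum of $h+\alpha_j$ over all intervals is at most $6$, and $\omega(h)\le E$ once $h_\alpha\le1$. Taking the maximum over $n$, we find
$$V^2\lesssim E^2+EV+\eta V^2.$$
For small $\alpha$ this proves (2.6). $\square$

The bound is attained through a resonance. The solution set is a segment that wobbles with amplitude $\omega(h)$. The iterates circle it at the same frequency, at a distance of up to about $\varphi(\omega(h))$, and are steadily pushed along it.

By a *two-set problem* we mean one with $H_1=H_2=\mathbb R^3$, $N=M=1$, $A=I$, $T_1=I$, $g_1=0$, $f=0$ and $G=I$. Its resolvents are the projections onto $C(t)$ and $K(t)$, and $\Omega(t)=C(t)\cap K(t)$.

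**Theorem 2.4.** *There are absolute constants $L,c>0$ with the following property. Let $\omega,\varphi$ be moduli, let $\delta_n\equiv\delta\in[0,1/2]$, and let $\alpha$ be small. Then there are a constant step size at most $\alpha$ and a two-set problem satisfying* (H1) *and* (H2) *such that*
$$\liminf_{n\to\infty}\|x_n-u(t_n)\|\ge c\min(1,E(\alpha))$$
*for every orbit of* (1.2) *and every solution of* (1.3)*. The two sets are uniformly rotating rectangles.*

*Proof.* All constants in this proof are absolute. Fix $h\le h_\alpha$ and put
$$\sigma=\omega(h),\qquad D=\varphi(\sigma),\qquad\vartheta=\sigma/D\le1.$$
We use the step size $\alpha'=h\vartheta$, which is at most $\alpha$ by (1.7). For small $\alpha$ we have $D\le1$, and so $\alpha'\le\vartheta^2$. We first work with a constant mapping $f\equiv b$.

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and let $U_t$ multiply the first coordinate by $e^{it/h}$. Put
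$$W=D\,\frac{1-\alpha'-e^{i\vartheta}}{e^{i\vartheta}-\delta}.$$
Since $\cos\vartheta>1/2\ge\delta$, we have
$$|W|\asymp D\vartheta=\sigma,\qquad-\operatorname{Re}W=D\,\frac{(1+\delta)(1-\cos\vartheta)+\alpha'(\cos\vartheta-\delta)}{|e^{i\vartheta}-\delta|^2}\asymp D\vartheta^2.$$
Define $\zeta>0$ by $\alpha'\zeta^2/(1-\delta)=-D\operatorname{Re}W$. Then
$$\zeta\asymp\frac{\sigma}{\sqrt{\alpha'}}=\Big(\frac{\omega(h)\varphi(\omega(h))}h\Big)^{1/2}.\tag{2.11}$$

Let $Y$ be the orthogonal projection of $D\in\mathbb C$ onto the line $\mathbb RW$, so that $|Y|\asymp\sigma$. Set
$$b=(0,2\zeta),\quad p=(Y,\zeta),\quad z=(D,\zeta),\quad w=\Big(W,\frac{\alpha'\zeta}{1-\delta}\Big),\quad x=z+w.$$
These definitions give
$$w\perp z,\qquad w\perp p,\qquad z-p\perp p,\qquad\|w\|\asymp\sigma,\qquad\|z-p\|\le\|x-p\|\lesssim D,$$
and
$$U_{\alpha'}x=\alpha'b+\delta x+(1-\delta-\alpha')z.\tag{2.12}$$

Consider the solid right circular cylinder with axis $[0,2p]$ and radius $\|x-p\|$. Let $C$ and $K$ be its sections by the planes $w^\perp$ and $\operatorname{span}\{p,x\}$. These are rectangles, and
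$$C\cap K=[0,2p],\qquad x\in K,\qquad P_Cx=z.$$
The sine of the angle between their planes is $\|w\|/\|x-p\|\gtrsim\vartheta$. Put $C(t)=U_tC$ and $K(t)=U_tK$. By concavity of $\omega$,
$$d_H(\Omega(s),\Omega(t))\lesssim\sigma\min(1,|t-s|/h)\le\omega(|t-s|).$$

To check the error bound, let $y\in\mathbb R^3$ and $R=\operatorname{dist}(y,C)+\operatorname{dist}(y,K)$. The point $P_Cy$ lies in the cylinder and within $R$ of $K$. Hence
$$\operatorname{dist}(y,C\cap K)\lesssim R+\min(D,R/\vartheta)\le2\varphi(R).$$

Any sweep at time $t$ sends $U_tx$ to $U_tz$. By (2.12), $x_n=U_{n\alpha'}x$ is therefore an orbit of (1.2). Its last coordinate is at most $5\zeta/4$ for small $\alpha$.

On the other hand, let
$$u(t)=\frac{2\zeta^2}{\zeta^2+|Y|^2}\,U_tp.$$
This point lies in $\Omega(t)$, and $u'(t)+u(t)-b$ is orthogonal to $U_tp$. Thus $u$ solves (1.3). Since $|Y|/\zeta\lesssim\sqrt{\alpha'}$, its last coordinate is at least $3\zeta/2$ for small $\alpha$.

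All orbits approach one another. So do all solutions, by Lemma 2.2 with a linear modulus. Hence $\liminf\|x_n-u(t_n)\|\ge\zeta/4$ for every orbit and every solution.

Finally, scale the whole configuration by a factor $\varepsilon\le\min(1,1/\zeta)$ and translate it by $-\varepsilon b$. The two estimates above remain valid, the sets $\Omega(t)$ lie in a ball of absolute radius, and $f=0$. The gap is now at least $\varepsilon\zeta/4$. Take $\varepsilon=\min(1,1/\zeta)$, and use (2.11) to choose $h$ so that $\zeta\gtrsim\min(1,E(\alpha))$. $\square$

**Theorem 2.5.** *Consider the condition*
$$\lim_{h\downarrow0}\frac{\omega(h)\varphi(\omega(h))}h=0.\tag{2.13}$$

(i) *Assume* (H1), (H2), (Z) *and* (2.13)*. If $\alpha_n\to0$, then $\|x_n-u(t_n)\|\to0$ for every orbit of* (1.2) *and every solution of* (1.3).

(ii) *If* (2.13) *fails, then the conclusion of* (i) *fails for some two-set problem satisfying* (H1) *and* (H2)*, with $\delta_n\equiv1/2$ and some steps $\alpha_n\to0$. In this problem $\Omega$ is locally Lipschitz, and $C(t)$ and $K(t)$ converge to a fixed segment. Condition* (Z) *is not needed here.*

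*In the Hölder case, the conclusion of* (i) *thus holds for all problems satisfying* (H1) *and* (H2) *if and only if $a(1+\theta)>1$.*

*Proof.* (i) Condition (2.13) says that $E(\alpha)\to0$. Apply Theorem 2.3 from later and later starting indices.

(ii) By (2.11), there are $h_j\to0$ and $\zeta_0\in(0,1]$ such that the construction in Theorem 2.4 has $\zeta_j\ge\zeta_0$. Scale the $j$th configuration by $\zeta_0/\zeta_j$.

We use these configurations one after another. Run the $j$th, with its own step size $\alpha_j'\le h_j$, for at least one unit of time and until $\|x_n-u(t_n)\|\ge\zeta_0/5$. Then, with the same step size, spend between one and two units of time moving the endpoints of $\Omega(t)$ linearly to those of the next segment. During this transition take $C(t)=K(t)=\Omega(t)$.

The resulting $\Omega$ is locally Lipschitz, so Lemma 2.2 with a linear modulus defines $u$ on each bounded interval. Hypothesis (H2) holds at all times. Hypothesis (H1) holds on each piece with a common constant. It holds globally because the pieces have length at least one and the sets are uniformly bounded. Finally, $D_j\to0$ and $Y_j\to0$, so both sets converge to a vertical segment.

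For the last assertion, note that $a(1+\theta)>1$ implies $a>1/2$, and hence (Z). $\square$

We now remove the threshold (2.13). The new method accumulates displacements on every dyadic time scale. Except on the longest scale, each accumulated sum is discarded when its interval ends. This damps the resonance above.

Assume (Z). Given $\alpha$, let $m\ge1$ be the least integer with $\ell:=2^m\alpha\ge\ell_\alpha$. Then $\ell\le2\ell_\alpha$. Put
$$c_m=\frac12,\qquad c_j=\frac{2^{(m-j)/2}\,\omega(2^j\alpha)}{2Z\,\omega(\ell)}\quad(0\le j<m).$$
A *block* starts at a time $s$ from a point $w$. For $0\le n<2^m$, let $S_n$ be a sweep at any time $\tau_n\in[s+n\alpha,s+(n+1)\alpha)$, and write $n_j=2^j\lfloor n/2^j\rfloor$. Compute
$$\begin{cases}\displaystyle y_n=w-\sum_{j=0}^mc_j\sum_{n_j\le k<n}d_k,\qquad d_n=y_n-S_ny_n,\\[3mm]\displaystyle w^+=(I-\ell F)\Big(w-\frac12\sum_{0\le n<2^m}d_n\Big).\end{cases}\tag{2.14}$$
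The output is $x(t)=w$ for $s\le t<s+\ell$. The next block starts at time $s+\ell$ from $w^+$.

The method uses one sweep per step and stores $O(m)$ vectors. It requires knowledge of $\omega$ and $\varphi$, but not of $L$.

**Theorem 2.6.** *Assume* (H1), (H2) *and* (Z)*, and let $u$ solve* (1.3)*. For small $\alpha$, method* (2.14) *satisfies*
$$\|x(t)-u(t)\|\lesssim e^{-\nu t/4}\|x(0)-u(0)\|+E_*(\alpha)\qquad(t\ge0).$$

*Proof.* Consider one block, and write $\bar\omega=\omega(\ell)$. We may assume $\ell\le1$. By (Z) and concavity,
$$\sum_{j=0}^mc_j\le1,\qquad c_j\gtrsim2^{(j-m)/2},\qquad\sum_{j<m}\frac{2^{m-j}\omega(2^j\alpha)^2}{c_j}\le2Z^2\bar\omega^2.\tag{2.15}$$

Let $\mathcal D_j$ be the partition of $\{0,\dots,2^m-1\}$ into consecutive intervals of length $2^j$. Put $d_I=\sum_{n\in I}d_n$ and $d=\sum_nd_n$. Let $\rho_n$ be the value at $y_n$ of the function in Lemma 2.1, and define
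$$Q=\sum_n\rho_n^2+\sum_{j<m}c_j\sum_{I\in\mathcal D_j}\|d_I\|^2.$$
Since $c_{m-1}\gtrsim1$, we have $\|d\|\lesssim\sqrt Q$. Finally, put
$$w'=w-\tfrac12d,\qquad v=w-u(s),\qquad v'=w'-u(s),\qquad u_n=u(\tau_n).$$

*Step 1: descent.* Inequality (2.1) reads $\|d_n\|^2+\rho_n^2\le2\langle d_n,y_n-u_n\rangle$. For each $j$,
$$2\sum_n\Big\langle d_n,\sum_{n_j\le k<n}d_k\Big\rangle=\sum_{I\in\mathcal D_j}\|d_I\|^2-\sum_n\|d_n\|^2.$$
Summing over $n$ and using $\sum c_j\le1$, we obtain
$$Q+\tfrac12\|d\|^2\le2\langle d,v\rangle+2\sum_n\langle d_n,u(s)-u_n\rangle.$$

Write
$$u_n-u(s)=\big(u_0-u(s)\big)+\sum_{j<m}(u_{n_j}-u_{n_{j+1}}).$$
The $j$th summand is constant as $n$ ranges over an interval of $\mathcal D_j$. By (2.3), its norm is $O(\omega(2^j\alpha))$. The Cauchy–Schwarz inequality and (2.15) give
$$\Big|\sum_n\langle d_n,u(s)-u_n\rangle\Big|\lesssim\bar\omega\|d\|+\sum_{j<m}\omega(2^j\alpha)\sum_{I\in\mathcal D_j}\|d_I\|\lesssim\bar\omega\sqrt Q.$$
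Since $\|v'\|^2=\|v\|^2-\langle d,v\rangle+\frac14\|d\|^2$, it follows that
$$\|v'\|^2\le\|v\|^2-\tfrac14Q+O(\bar\omega^2).\tag{2.16}$$

*Step 2: distance to the solution set.* For $i<m$, let $I_i(n)\in\mathcal D_i$ be the dyadic sibling of the interval that contains $n$. Each index set $\{k:n_j\le k<n\}$ is a disjoint union of some of the $I_i(n)$. Therefore $\|y_n-w\|\le\sum_{i<m}\|d_{I_i(n)}\|$. Averaging over $n$ and using (2.15),
$$2^{-m}\sum_n\|y_n-w\|\le\sum_{i<m}\Big(\frac{2^{i-m}Q}{c_i}\Big)^{1/2}\lesssim\sqrt Q.$$

Since $\ell\ge\ell_\alpha$, we have $\varphi(2^{-m/2}\bar\omega)\le\bar\omega$. Concavity now yields
$$2^{-m}\sum_n\varphi(\rho_n)\le\varphi\big(2^{-m/2}\sqrt Q\big)\le\bar\omega+\sqrt Q.$$
By (2.2) and (H1), for every $n$,
$$\operatorname{dist}(w',\Omega(s))\lesssim\|d\|+\|y_n-w\|+\varphi(\rho_n)+\bar\omega.$$
Taking the average gives
$$\operatorname{dist}(w',\Omega(s))\lesssim\bar\omega+\sqrt Q.\tag{2.17}$$

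*Step 3: the viscosity step.* Let $\Delta=\xi(s+\ell)-\xi(s)$ and $v''=v'-\ell(Fw'-Fu(s))$. Then
$$v^+:=w^+-u(s+\ell)=v''+\Delta+O(\ell\bar\omega).$$
Moreover, $\|v''\|\le(1-\nu\ell)\|v'\|$ and $\|v''-v'\|\lesssim\ell\|v'\|$. Hence
$$\|v^+\|^2\le(1-\nu\ell)\|v'\|^2+2\langle v',\Delta\rangle+O\big(\ell\bar\omega\|v'\|+\bar\omega^2\big).$$
By (2.4) and (2.17), $\langle v',\Delta\rangle\lesssim\bar\omega^2+\bar\omega\sqrt Q$. Thus
$$\|v^+\|^2\le\big(1-\tfrac{\nu\ell}2\big)\|v'\|^2+O\big(\bar\omega^2+\bar\omega\sqrt Q\big).$$
Insert (2.16). Its negative term absorbs $\bar\omega\sqrt Q$, and leaves
$$\|v^+\|^2\le\big(1-\tfrac{\nu\ell}2\big)\|v\|^2+O(\omega(\ell)^2).\tag{2.18}$$

Iterate (2.18). We have $\omega(\ell)/\sqrt\ell\le2E_*(\alpha)$, and $u$ moves by $O(\omega(\ell))$ within a block. The theorem follows. $\square$

**Corollary 2.7.** *Assume* (H1), (H2) *and* (Z)*. Suppose that one sweep is available at each time $t_n$, where the $\alpha_n$ are small, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Run the block starting at time $s$ with $\alpha=\sup\{\alpha_n:t_{n+1}>s\}$. Then $\|x(t)-u(t)\|\to0$ for every solution $u$ of* (1.3)*, whether or not* (2.13) *holds.*

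*Proof.* Each interval $[s+k\alpha,s+(k+1)\alpha)$ contains some $t_n$, so the block can be carried out. The block lengths have infinite sum, since otherwise $s$ would stay bounded and $\alpha$ would stay away from zero. Hence $\alpha\to0$ and $\ell\to0$. Now apply (1.5) and Lemma 1.3 to (2.18), and use (2.3) within blocks. $\square$

To show that $E_*$ is optimal, we consider general *deterministic methods with $q$ evaluations per step*. At each time $t_n=n\alpha$, such a method evaluates each current resolvent with parameter $1$ at no more than $q$ points, and then outputs $x_n$. The evaluation points and the output may depend arbitrarily on all earlier answers. The method may know $C(\cdot)$, $K(\cdot)$, $A(\cdot)$, $F$ and $u(0)$ in advance. Method (2.14), with $\tau_n=s+n\alpha$ and all resolvent parameters equal to $1$, is of this kind with $q=1$.

**Theorem 2.8.** *Assume* (Z) *and let $q\ge1$. There are $L=L(q,Z)$ and an absolute constant $c>0$ such that the following holds for small $\alpha$. For every deterministic method with $q$ evaluations per step, there is a problem on an infinite-dimensional separable Hilbert space that satisfies* (H1) *and* (H2)*, has $N=M=1$, $F=I$ and $\Omega(0)=\{0\}$, and for which*
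$$\|x_n-u(t_n)\|\ge cE_*(\alpha)\qquad\text{at }n=\lceil1/\alpha\rceil.$$

*Proof.* The solution set will repeatedly push $u$ in a direction that the method has no time to learn, and then release it. Put
$$\ell=\ell_\alpha\le\tfrac12,\qquad D=\omega(\ell),\qquad p=\Big\lfloor\frac1{2\ell}\Big\rfloor,\qquad k=2\Big\lceil\frac{3q\ell}\alpha\Big\rceil\le\frac{8q\ell}\alpha,\qquad\kappa=1-\frac1k.$$

*Step 1: the problem.* Let $X$ be the orthogonal sum of infinite-dimensional separable Hilbert spaces $X_0,\dots,X_{p-1}$, with projections $\Pi_i$. Take $H_1=H_2=X\times X\times\mathbb R$, $C(t)=H_1$ and $A=I$.

Let $e^i_1,\dots,e^i_k\in X_i$ be orthonormal vectors, to be chosen later, and put
$$V_ix=\sum_{j<k}\langle x,e_j^i\rangle e^i_{j+1},\qquad z_i=\frac D{\sqrt k}\sum_{j=1}^k\kappa^{j-1}e_j^i.$$
Then $\|z_i\|\le D$ and $z_i=\kappa V_iz_i+De_1^i/\sqrt k$.

The $i$th *period* is $[2i\ell,2(i+1)\ell)$, with midpoint $s_i$. For $t$ in this period, put $\chi(t)=1-|t-s_i|/\ell$ and $z(t)=\chi(t)z_i$, and define
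$$W_t(x,x',y)=\Big(x,\ \ \kappa V_ix'+\frac{\chi(t)D}{\sqrt k}e_1^i,\ \ \frac{\|x'-z(t)\|}{\sqrt k}\Big).$$
After the last period, use the same formula with $V_i$, $\chi$ and $z$ replaced by zero. Since $\kappa^2+1/k\le1$, the mapping $W_t$ is nonexpansive. Its fixed point set is $X\times\{z(t)\}\times\{0\}$.

The mapping $J_t=(3I+W_t)/4$ is firmly nonexpansive and $\frac12$-strongly monotone, so it has a Lipschitz inverse. Thus $T_1(t)=2I-J_t^{-1}$ is a Lipschitz pseudocontraction, and its resolvent with parameter $1$ is $J_t$.

Finally, take $g_1=0$ on the set
$$K(t)=\{(x,x',0):\ \|x'\|\le D,\ \ \|\Pi_i(x-x')\|\le\varrho_i(t)\text{ for all }i\},$$
where $\varrho_i(t)=D\min(1,(t-s_i)^+/\ell)$. This set does not depend on the vectors $e_j^i$. We obtain
$$\Omega(t)=\{(x,z(t),0):\ \|\Pi_i(x-z(t))\|\le\varrho_i(t)\text{ for all }i\}.$$

*Step 2: the hypotheses.* The set $\Omega(t)$ lies in a ball about $0$ of radius $O(D/\sqrt\ell)$, which is at most $1$ for small $\alpha$. Over a time $h$, the total change of all the $\varrho_i$ is at most $Dh/\ell$, and each changes by at most $D$. The point $z(t)$ moves by at most $D\min(h/\ell,2)$. By concavity and (1.5),
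$$d_H(\Omega(s),\Omega(s+h))\lesssim D\min\big(h/\ell,\sqrt{h/\ell}\big)\le\sqrt2Z\,\omega(h).$$
This proves (H1).

Let $w=(x,x',y)$ and
$$R=R(t,w)=\tfrac14\|w-W_tw\|+\operatorname{dist}(w,K(t)).$$
The last coordinates give $\|x'-z(t)\|\le4\sqrt kR$. If $P_{K(t)}w=(\hat x,\hat x',0)$, then
$$\|\hat x'-z(t)\|\le\min(2D,5\sqrt kR),\qquad(\hat x-\hat x'+z(t),z(t),0)\in\Omega(t).$$
By (1.7) and concavity, $\varphi(R)\ge\min(D,R\sqrt{\ell/\alpha})$. Hence $\operatorname{dist}(w,\Omega(t))\lesssim\sqrt q\,\varphi(R)$, which is (H2).

*Step 3: the solution.* We claim that $u(t)=(\bar x(t),z(t),0)$, where
$$\Pi_i\bar x(t)=\begin{cases}\Pi_iz(t),&t\le s_i,\\ e^{-(t-s_i)}z_i,&t\ge s_i.\end{cases}$$
This Lipschitz curve lies in $\Omega(t)$, because $\|z_i\|\le D$ and $\chi(t)\le e^{-(t-s_i)}\le1$ in the second half of the $i$th period. The set $\Omega(t)$ is a product of balls and points. In every factor that is not a point, $u'+u=0$. So (1.3) holds almost everywhere.

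*Step 4: the choice of the vectors.* A period contains at most $3\ell/\alpha$ of the times $t_n$. The method therefore evaluates the mappings $J_t$ at most $k/2$ times during a period. Answers outside the $i$th period do not involve the vectors $e^i_j$.

At the $j$th such evaluation in the $i$th period, choose a unit vector $e^i_j\in X_i$ orthogonal to $e^i_1,\dots,e^i_{j-1}$ and to the components $x'$ of all evaluation points so far in this period, including the current one. All later vectors $e^i_{j'}$ will also be orthogonal to these components. Then $V_ix'$ and $\|x'-z(t)\|$ depend only on $e^i_1,\dots,e^i_j$, so the answer is determined.

After the method has produced $x_n$ for $n=\lceil1/\alpha\rceil$, complete each orthonormal system. Choose the remaining vectors orthogonal to the components $x'$ from their period, and to the first component of $x_n$. This defines a problem that is consistent with every answer given.

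We have $1\le t_n\le2$, $\kappa^{k-1}\ge e^{-1}$ and $p\ge1/(4\ell)$. The coordinates along $e^i_j$ with $j>k/2$ therefore give
$$\|x_n-u(t_n)\|^2\ge p\cdot\frac k2\cdot\frac{e^{-6}D^2}k\ge\frac{e^{-6}}8\cdot\frac{\omega(\ell)^2}\ell.\qquad\square$$

**2.1. Numerical Example.** Consider the Hölder case with $a>1/2$. Solving (1.7) gives
$$E(\alpha)\asymp\alpha^{\frac{a(1+\theta)-1}{2(1+a-a\theta)}}\quad\text{if }a(1+\theta)\ge1,\qquad\qquad E_*(\alpha)\asymp\alpha^{\frac{\theta(2a-1)}{2(\theta+2a-2a\theta)}}.$$
The viscosity iteration thus has the optimal order exactly when $a=1$ or $\theta=1$. Some worst-case orders are listed below.

| $a$ | $\theta$ | Iteration (1.2) | Method (2.14) |
|---|---|---|---|
| $1$ | $1$ | $\alpha^{1/2}$ | $\alpha^{1/2}$ |
| $1$ | $1/2$ | $\alpha^{1/6}$ | $\alpha^{1/6}$ |
| $3/4$ | $1/2$ | $\alpha^{1/22}$ | $\alpha^{1/10}$ |
| $2/3$ | $1/2$ | does not tend to $0$ | $\alpha^{1/14}$ |

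Hölder motion is what the error bound yields for Lipschitz data. Suppose that $A(t)$ and the resolvents $J_1$ are Lipschitz in $t$, uniformly on bounded sets, and that the sets $\Omega(t)$ are nonempty and uniformly bounded. Then $R(t,p)=O(|t-s|)$ for $p\in\Omega(s)$, so (H2) implies (H1) with $a=\theta$. With vanishing steps, iteration (1.2) then follows the sweeping process whenever $\theta>(\sqrt5-1)/2$, and method (2.14) does so whenever $\theta>1/2$. Our lower bounds concern the class defined by (H1) and (H2), and we do not claim that these two values are sharp for Lipschitz data.
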